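# The Shortest Identification Time of the Nagumo–Noda Method with I.I.D. Input Samples

Claude

*Autonomous unpublished manuscript*

**Abstract—**The learning identification of Nagumo and Noda (normalized LMS) is considered on a delay line of $N\ge2$ taps, with noise-free measurements, a constant error-correcting coefficient, and independent input samples having a common symmetric distribution.

With independent input vectors, about $2N\ln\varepsilon^{-1}$ corrections are needed to reach a relative rms error $\varepsilon$. On the delay line, the worst-case number of corrections, minimized over the distribution and the coefficient, is shown to be of order $N\ln\varepsilon^{-1}/\ln\ln\varepsilon^{-1}$ for small $\varepsilon$, uniformly in $N$. For fixed $N$ it is asymptotic to $2(N-1)\ln\varepsilon^{-1}/\ln\ln\varepsilon^{-1}$.

The improvement is obtained with very heavy tails, chosen according to $\varepsilon$. For a fixed continuous distribution with slowly varying tail and coefficient one, the worst-case learning curve tends to Dickman's function as $N\to\infty$.

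## I. Introduction

Successive input vectors of a delay line share all but one of their samples. Nagumo and Noda [1] calculated the identification time of their method with this dependence removed, and obtained one formula for all symmetric distributions. Their simulations suggested that the dependent case needs somewhat fewer corrections: $16.7N$, against a calculated $23.0N$, at $\varepsilon=10^{-5}$ [1, Table V]. The present paper determines how large this advantage can be made by the choice of distribution.

Explicit mean-square analyses have generally retained independent input vectors [2], [3]. For dependent vectors, there are exact moment recursions for the unnormalized algorithm [4] and general conditions for exponential convergence [5]. Periodic perfect sequences give exact identification in $N$ corrections [6], so a lower bound must use the randomness of the input. To the author's knowledge, neither an unbounded advantage for i.i.d. samples nor a matching distribution-free limit has been established before.

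## II. Formulation of the Problem

Let the samples $x_j$ be independent with common distribution $\mu$. Put $d=N-1\ge1$ and
$$\mathbf x_j=(x_j,x_{j-1},\dots,x_{j-d})',\qquad \mathbf h_j=\mathbf x_j/\|\mathbf x_j\|,$$
with $\mathbf h_j=0$ if $\mathbf x_j=0$. Corrections are numbered from the instant when the line is full. For an unknown weighting function $\mathbf w$, the fundamental method of [1] is
$$\mathbf v_0=0,\qquad \mathbf v_j=\mathbf v_{j-1}+\alpha(\mathbf w-\mathbf v_{j-1},\mathbf h_j)\mathbf h_j\qquad(0<\alpha<2).\tag{1}$$
Thus $\mathbf w-\mathbf v_n=\Phi_n\mathbf w$, where
$$\Phi_n=(I-\alpha\mathbf h_n\mathbf h_n')\cdots(I-\alpha\mathbf h_1\mathbf h_1').$$

Define the learning curve by
$$\mathcal E_n=\max_{\|\mathbf w\|=1}\mathbb E\|\Phi_n\mathbf w\|^2.\tag{2}$$
It is nonincreasing, because every factor of $\Phi_n$ is a contraction. The *shortest identification time* $T_N(\varepsilon)$ is the least $n$ such that $\mathcal E_n\le\varepsilon^2$ for some symmetric $\mu$ and some $\alpha$.

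For independent nonzero input vectors with symmetric i.i.d. components, the curve is $\{1-\alpha(2-\alpha)/N\}^n$ [1, (42)]. For large $N$ this is at best about $e^{-n/N}$.

Two elementary facts will be used throughout. First, averaging over coordinate vectors and applying the arithmetic–geometric mean inequality to the singular values gives
$$\mathcal E_n\ge N^{-1}\mathbb E\|\Phi_n\|_F^2\ge|1-\alpha|^{2n/N},\tag{3}$$
where $\|\cdot\|_F$ is the Frobenius norm. The last bound is void in the principal case $\alpha=1$.

Second, let $X=(\mathbf h_1,\dots,\mathbf h_n)$, let $L$ be the strictly lower triangular part of $X'X$, and put $A=\alpha^{-1}I+L$. By (1), $\mathbf v_n=X\mathbf c$ with $A\mathbf c=X'\mathbf w$. Hence
$$\Phi_n=I-XA^{-1}X',\qquad \|\mathbf w\|^2-\|\Phi_n\mathbf w\|^2=(2/\alpha-1)\|\mathbf c\|^2.\tag{4}$$
The symmetric part of $A$ is at least $(\alpha^{-1}-\frac12)I$, so
$$\|A^{-1}\|\le 2\alpha/(2-\alpha).\tag{5}$$

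The letters $c$ and $C$ denote positive absolute constants, which may change from line to line.

## III. Acceleration by Heavy-Tailed Inputs

Suppose that the largest sample in the line greatly exceeds all the others. A correction with $\alpha=1$ then removes the error at the tap occupied by that sample. The input vectors lie along the coordinate axes, as in Slock's model [2], but the axes are no longer drawn independently: the dominant sample visits consecutive taps. A tap can remain uncorrected for a long time only if the large samples arrive in an unlikely order.

Let $F_d(M)$ be the probability that a uniform random permutation of $M$ objects has no cycle longer than $d$. Goncharov's theorem [7] states that $F_d(M)\to\rho(u)$ when $d\to\infty$ and $M/d\to u$. Here $\rho$ is Dickman's function, the continuous solution of
$$\rho(u)=1\quad(0\le u\le1),\qquad u\rho'(u)=-\rho(u-1)\quad(u>1).$$
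Let $\mu_p$ be the symmetric distribution with $\mathbb P(|x|>y)=y^{-p}$ for $y\ge1$.

**Theorem 1.** *Let $\alpha=1$.*

*(a) For the input $\mu_p$ and every fixed $\tau$,*
$$\lim_{p\to0}\ \sup_{N\ge2,\ n\le\tau N}|\mathcal E_n-F_d(n+d)|=0.$$
*Moreover, $F_d(kd)\le1/k!$ for every integer $k\ge1$.*

*(b) Suppose that $G(y)=\mathbb P(|x|>y)$ is continuous with $G(0)=1$, and is positive and slowly varying at infinity. An example is $G(y)=1/\ln y$ for $y\ge e$. If $N\to\infty$ and $n/N\to t$, then*
$$\mathcal E_n\to\rho(1+t).\tag{6}$$

*(c) For every $\gamma>0$ there are $p>0$ and $K<\infty$ such that the input $\mu_p$ gives $\mathbb E\|\Phi_n\|^2\le Ke^{-\gamma n/N}$ for all $N\ge2$ and all $n$.*

The proof is given in Appendix I. By (c), a single distribution can improve the exponential rate of the independent case by any prescribed factor, for all lengths at once. Table I illustrates (b).

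**TABLE I**
*Limiting Mean-Square Error after $tN$ Corrections*

| $t$ | Independent vectors, $e^{-t}$ | Delay line, $\rho(1+t)$ |
|---|---|---|
| 1 | $0.368$ | $0.307$ |
| 2 | $0.135$ | $0.0486$ |
| 3 | $0.0498$ | $0.00491$ |
| 5 | $6.7\times10^{-3}$ | $2.0\times10^{-5}$ |
| 9 | $1.2\times10^{-4}$ | $2.8\times10^{-11}$ |

## IV. Limits of the Acceleration

### A. Lines of Fixed Length

The factorial in Theorem 1 cannot be improved.

**Theorem 2.** *For every distribution $\mu$, symmetric or not, every $0<\alpha<2$, and all integers $N\ge2$ and $k\ge1$,*
$$\mathcal E_{kd}\ge N^{-Ck}/k!.\tag{7}$$

The proof, in Appendix II, distinguishes two cases. If very large samples are available, a decreasing train of them preserves part of the error. Otherwise there is an event of sufficient probability on which consecutive input vectors stay away from orthogonality.

### B. Lines of Arbitrary Length

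The bound (7) deteriorates as $N$ grows, and so leaves open a further gain for long lines. The next result excludes any gain in order of magnitude.

**Theorem 3.** *For every symmetric $\mu$, every $0<\alpha<2$, and all integers $N,k\ge2$,*
$$\mathcal E_{kN}\ge k^{-Ck}.\tag{8}$$

No moment or density is assumed. The proof, in Appendix III, replaces the correlation of consecutive vectors by a large minor of the triangular Gram matrix.

### C. The Shortest Time

**Corollary.** *Put $\ell=\ln\varepsilon^{-1}$. As $\varepsilon\to0$, uniformly in $N\ge2$,*
$$c\,\frac{N\ell}{\ln\ell}\le T_N(\varepsilon)\le(2+o(1))\frac{(N-1)\ell}{\ln\ell}.\tag{9}$$
*If $N$ is fixed, or more generally if $\ln N=o(\ln\ell)$, then*
$$T_N(\varepsilon)\sim\frac{2(N-1)\ell}{\ln\ell}.\tag{10}$$

For the upper bound, take the least $k$ with $1/k!<\varepsilon^2$, so that $k\sim2\ell/\ln\ell$. By Theorem 1(a), $(k-1)d$ corrections suffice for some $p$ depending only on $\varepsilon$.

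Conversely, by (8), $\mathcal E_{kN}\le\varepsilon^2$ requires $Ck\ln k\ge2\ell$, which gives (9). By (7), $\mathcal E_{kd}\le\varepsilon^2$ requires $k(\ln k+C\ln N)\ge2\ell$, which gives (10).

## V. Conclusion

With symmetric i.i.d. samples, the overlap of the input vectors can reduce the number of corrections by a factor of order $\ln\ln\varepsilon^{-1}$, and by no more. The inputs used to attain this factor are extremely impulsive, and serve to locate the limit of the method.

The results concern a constant coefficient and noise-free measurements. The leading constant has been determined only in the range stated for (10), and the size of the advantage for Gaussian input has not been determined.

## Appendix I
## Learning Curve for Heavy-Tailed Inputs

### A. Counting the Corrected Taps

The first $n$ vectors involve $M=n+d$ samples, whose magnitudes are in uniform random order. Call tap $i$ *hit* if one of these vectors has its largest magnitude in position $i$. Let $f_i(M)$ be the probability that tap $i$ is not hit, with $f_i(M)=1$ for $M\le d$.

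The largest of all the samples hits tap $i$ unless it is among the first $N-i$ or the last $i-1$. In that event no vector containing it produces a hit, and all other vectors lie on one side of it. Therefore, for $M>d$,
$$Mf_i(M)=\sum_{s=1}^{N-i}f_i(M-s)+\sum_{s=1}^{i-1}f_i(M-s).\tag{11}$$
Conditioning a permutation on the length of the cycle through a given object yields
$$MF_d(M)=\sum_{s=1}^dF_d(M-s).\tag{12}$$
Thus $f_1=F_d$, an instance of the classical correspondence between records and cycles.

Subtracting consecutive cases of (12) gives $F_d(M+1)=F_d(M)-F_d(M-d)/(M+1)$ for $M\ge d$. Hence $F_d$ is nonincreasing, and induction in (11) gives $f_i\le F_d$. Also $F_d(M)\le(d/M)F_d(M-d)$, whence $F_d(kd)\le1/k!$.

Let $D_n$ be the diagonal projection on the taps that are not hit. Then
$$\max_{\|\mathbf w\|=1}\mathbb E\|D_n\mathbf w\|^2=F_d(n+d).\tag{13}$$

Put $g(M)=\mathbb P(D_n\ne0)$. If some tap is not hit, the largest sample is among the $d$ samples at one end, and the other $M-d$ samples also leave a tap unhit. Hence $g(M)\le(2d/M)g(M-d)$ for $M\ge2d$, and
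$$g(kd)\le2^k/k!.\tag{14}$$

### B. Comparison with the Actual Procedure

Let $a_1>\dots>a_M$ be the magnitudes. For $K\le M$ and $\eta\le\frac12$, suppose that

1. every input vector contains one of the $K$ largest samples;
2. $\sum_{l>k}a_l\le\eta a_k$ for every $k\le K$.

Choose the signs of the columns of $X$ so that their dominant entries are positive. This does not alter $\Phi_n$. Let $Y$ have the corresponding coordinate vectors as columns, and let $|\cdot|$ denote entrywise absolute value.

The column sums of $|X-Y|$ are at most $2\eta$. Among columns with the same dominant sample, a given row contains distinct samples, so the row sums are at most $2K\eta$. The column and row sums of $Y$ are at most $1$ and $K$. By the Schur test,
$$\big\||X-Y|\big\|\le2\eta\sqrt K,\qquad \|Y\|\le\sqrt K,\qquad \big\||X|\big\|\le2\sqrt K.$$
The strictly lower triangular parts of $X'X$ and $Y'Y$ therefore differ in norm by at most $6K\eta$. Formula (4) with $Y$ in place of $X$ gives $D_n$. Using (5) for both inverses,
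$$\|\Phi_n-D_n\|\le60K^2\eta.\tag{15}$$

Now let $n\le\tau N$. Cut the samples into runs of length $\lfloor N/2\rfloor$. Every input vector contains a complete run, so condition 1 fails with probability at most
$$3(\tau+1)\{1-1/(3\tau+3)\}^K.$$
If a prescribed $K$ exceeds $M$, replace it by $M$; condition 1 is then automatic.

Condition 2 is a form of Darling's principle that the maximum dominates the sum [8]. For $k<M$,
$$\mathbb E\Big[\sum_{l>k}\frac{a_l}{a_k}\,\Big|\,a_k\Big]=V_k\,\chi(a_k),$$
where $G$ is the tail of $|x|$ and
$$V_k=\frac{(M-k)G(a_k)}{1-G(a_k)},\qquad \chi(y)=\frac{\mathbb E[|x|;|x|<y]}{yG(y)}.$$
Since $G(a_k)$ has the beta distribution with parameters $k$ and $M-k+1$, it follows that $\mathbb EV_k=k$.

For $\mu_p$ with $p<1$, $\chi\le p/(1-p)$. For a slowly varying tail, Karamata's theorem $\int_0^yG\sim yG(y)$ [9] gives $\chi(y)\to0$, while $a_k\to\infty$ in probability as $N\to\infty$. In either limit, Markov's inequality shows that condition 2 holds with probability tending to one for fixed $K$ and $\eta$.

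Taking $K$ large and then $\eta$ small in (15) gives
$$\mathbb E\|\Phi_n-D_n\|\to0.\tag{16}$$
For $\mu_p$ this is uniform in $N$ and $n\le\tau N$. Together with (13), it proves (a) and (b).

For (c), choose $k\ge2$ with $2^k/k!\le\frac12e^{-\gamma k}$. By (14) and (16), some $p$ gives $\mathbb E\|\Phi_{(k-1)d}\|^2\le e^{-\gamma k}$ for all $N$. Divide time into periods of $kd$ steps. The first $(k-1)d$ steps of different periods use disjoint samples, and the remaining steps are contractions. Hence
$$\mathbb E\|\Phi_n\|^2\le e^{-\gamma k\lfloor n/(kd)\rfloor}\le e^{\gamma k}e^{-\gamma n/N}.\qquad\blacksquare$$

## Appendix II
## The Factorial Lower Bound

The following is a standard invariant-cone argument.

**Lemma 1.** *Let $\mathbf g_1,\dots,\mathbf g_m$ be unit vectors with $|(\mathbf g_j,\mathbf g_{j+1})|\ge\kappa$, where $0<\kappa\le1$. If $\|M_j-\mathbf g_j\mathbf g_j'\|\le\kappa^2/6$ for all $j$, then $\|M_m\cdots M_1\|\ge(\kappa/3)^m$.*

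*Proof.* Let $\mathbf u$ be a unit vector with $b=|(\mathbf g_j,\mathbf u)|\ge\kappa/2$. Then $M_j\mathbf u$ is within $\kappa b/3$ of $\pm b\mathbf g_j$. Its norm lies between $2b/3\ge\kappa/3$ and $4b/3$, and its inner product with $\mathbf g_{j+1}$ has modulus at least $2\kappa b/3$. After normalization it therefore satisfies the hypothesis on $\mathbf u$ at the next step. Start with $\mathbf u=\mathbf g_1$. $\blacksquare$

Let $n=kd$. By (3), it may be assumed that $|1-\alpha|\le N^{-33}$, and it suffices to find an event of probability at least $N^{-Ck}/k!$ on which $\|\Phi_n\|\ge N^{-Ck}$.

Choose $q$ with $\mathbb P(|x|\le q)\ge1-1/N$ and $\mathbb P(|x|\ge q)\ge1/N$. Note that $(1-1/N)^{(k+1)d}\ge e^{-k-1}$. If $q=0$, all samples vanish with at least this probability, and then $\Phi_n=I$. Otherwise rescale the input so that $q=1$.

### A. The Case $\mathbb P(|x|>N^7)\ge1/(2N)$

After a possible change of sign, $\mathbb P(x>N^7)\ge1/(4N)$. Require that
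$$x_0\ge x_d\ge\dots\ge x_{kd}>N^7,$$
and that all other samples have magnitude at most one. The probability is at least $(4eN)^{-k-1}/(k+1)!$.

First replace the small samples by zero and $\alpha$ by one. In the $l$th period of $d$ steps, the first $d-1$ corrections annihilate coordinates $2,\dots,N-1$. The last input vector is $x_{ld}\mathbf e_1+x_{(l-1)d}\mathbf e_N$. The product over the period is thus $\mathbf g_l\mathbf g_l'$, where $\mathbf g_l$ is the unit vector along
$$\mathbf e_1-\frac{x_{ld}}{x_{(l-1)d}}\mathbf e_N.$$
The ratios lie in $(0,1]$, so $(\mathbf g_l,\mathbf g_{l+1})\ge2^{-1/2}$.

Restoring the samples and $\alpha$ changes each factor by at most $N^{-13/2}+N^{-33}$. All factors are contractions, so the product over a period changes by less than $1/12$. Lemma 1 gives $\|\Phi_n\|\ge5^{-k}$.

### B. The Remaining Case

Now $\mathbb P(1\le|x|\le N^7)\ge1/(2N)$. It will be shown that, with probability at least $N^{-Ck}$, all samples have magnitude at most $N^7$ and
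$$|(\mathbf x_j,\mathbf x_{j+1})|=\Big|\sum_{s=j-d}^jx_sx_{s+1}\Big|\ge1\qquad(1\le j<n).\tag{17}$$

This suffices. Indeed, it gives $|(\mathbf h_j,\mathbf h_{j+1})|\ge\kappa=N^{-15}$. The adjugate of $I-\alpha\mathbf h_j\mathbf h_j'$ is within $|1-\alpha|\le\kappa^2/6$ of $\mathbf h_j\mathbf h_j'$. The norm of $\operatorname{adj}\Phi_n$ is the product of the $d$ largest singular values of $\Phi_n$. Hence, by Lemma 1,
$$\|\Phi_n\|^d\ge\|\operatorname{adj}\Phi_n\|\ge(\kappa/3)^{kd}.$$

If $N<20$, obtain (17) by requiring all samples to lie in the more probable of $[1,N^7]$ and $[-N^7,-1]$.

Let $N\ge20$, and put $m=\lfloor N/20\rfloor$. Condition the samples on $|x|\le N^7$, an event of probability at least $e^{-k-1}$. Round them away from zero to multiples $y_s$ of $N^{-10}$. This changes each sum in (17) by at most $2N^{-2}$.

For a word $y_0,\dots,y_{2m}$, put $S_l=\sum_{s<l}y_sy_{s+1}$. Let $R_1$ and $R_2$ be the oscillations (maximum minus minimum) of $S$ on $[0,m]$ and $[m,2m]$. Reversal of the word preserves its probability and exchanges $R_1$ and $R_2$. Since $\mathbb P(R_2\ge1)\ge(2N)^{-2}$,
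$$\mathbb P\{R_2\ge\max(R_1,1)\}\ge1/(8N^2).$$
On this event, let $b\in[m,2m]$ maximize $|S_b|$. Then $|S_b|\ge R_2/2\ge\frac12$, and $|S_l|\le2|S_b|$ for all $l\le b$.

The quadruple $(b,y_0,y_b,S_b)$ takes at most $N^C$ values. There is consequently a set $\mathcal W$ of words, of probability at least $N^{-C}$, with a common length $b+1$, common first and last letters, and a common sum $\sigma$ with $|\sigma|\ge\frac12$. Every initial or final partial sum of such a word has modulus at most $3|\sigma|$.

Require the rounded input, extended if necessary, to be a chain of words taken alternately from $\mathcal W$ and its reversal, with adjacent words sharing an end letter. At most $Ck$ words are needed, and each has conditional probability at least $\mathbb P(\mathcal W)$.

Since $b\le N/10$, any $N$ consecutive products comprise at least nine complete words and at most two fragments. Their sum has modulus at least $9|\sigma|-6|\sigma|\ge\frac32$. This proves (17) and Theorem 2. $\blacksquare$

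## Appendix III
## A Lower Bound Independent of the Length

By Theorem 2 (with $2k$ for $k$) and (3), it may be assumed that
$$N>k^{C_0},\qquad|1-\alpha|<k^{-C_0},\tag{18}$$
where the absolute constant $C_0$ is chosen last. In particular, $\frac12\le\alpha\le\frac32$.

### A. Reduction to Short Blocks

For a square matrix $M$, let $\Delta_m(M)$ be the product of its singular values with the $m$ smallest omitted. This is the norm of an exterior power, so it is submultiplicative. It is also the maximum of $|\det U'MV|$ over matrices $U,V$ with orthonormal columns, $m$ fewer in number than those of $M$.

**Lemma 2.** *Let $B=A-X'X$. If $m\le N\le n$, then $\Delta_m(B)\le C^n\Delta_m(\Phi_n)$.*

*Proof.* Put $Y=A^{-1}X'$, so that $\Phi_n=I-XY$ and $A^{-1}B=I-YX$. With
$$T_1=\begin{pmatrix}I&0\\X&I\end{pmatrix},\qquad T_2=\begin{pmatrix}I&Y\\0&I\end{pmatrix},$$
direct multiplication gives
$$T_1\operatorname{diag}(I,\Phi_n)\,T_2=T_2\operatorname{diag}(A^{-1}B,I)\,T_1.$$
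The singular values of $X$ sum to at most $n$, and by (5) those of $Y$ sum to at most $6n$. Since $\Delta_m(I+Z)\le\prod_i(1+\sigma_i(Z))$, each $\Delta_m(T_i^{\pm1})$ is at most $e^{6n}$.

As $\Phi_n$ is a contraction, $\Delta_m(\operatorname{diag}(I,\Phi_n))=\Delta_m(\Phi_n)$. Hence $\Delta_m(A^{-1}B)\le C^n\Delta_m(\Phi_n)$. Finally,
$$\Delta_m(A)\le|\det A|\,\|A^{-1}\|^m\le12^n.\qquad\blacksquare$$

Let $\lambda$ and $r$ be positive integers with $s=\lambda r\le N$. Let $n$ be a multiple of $s$ in $[kN,(k+1)N]$, and divide the steps into blocks of length $s$. To each block attach the lower triangular matrix $\Gamma$ with entries
$$\Gamma_{jl}=(\mathbf x_j,\mathbf x_l)e^{-(j-l)/r}\quad(j>l),\qquad\Gamma_{jj}=(1-\alpha^{-1})\|\mathbf x_j\|^2.\tag{19}$$
The exponential weighting, and the comparison with a circulant below, are familiar devices for Toeplitz matrices.

**Lemma 3.** *Suppose that $\|\mathbf x_j\|^2\le H$ for all $j\le n$. Let $0<\theta\le H$, and let $m$ be the total number of singular values below $\theta$ of the matrices $\Gamma$. If $m\le N/2$, then*
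$$N^{-1}\|\Phi_n\|_F^2\ge\tfrac12\Big\{\Big(\frac{\theta}{CH}\Big)^ne^{-\lambda m}\Big\}^{4/N}.\tag{20}$$

*Proof.* The matrix $B$ is upper triangular. If $B_b$ is its diagonal block for block $b$, then
$$\Gamma=-DWB_b'W^{-1}D,\qquad D=\operatorname{diag}(\|\mathbf x_j\|),\quad W=\operatorname{diag}(e^{-j/r}).$$
Let $m_b$ be the contribution of this block to $m$. The product $\Delta_{m_b}(W)\Delta_{m_b}(W^{-1})$ equals the product of the $m_b$ largest diagonal entries of $W$ divided by that of the $m_b$ smallest. It is therefore at most $e^{\lambda m_b}$, and
$$\Delta_{m_b}(B_b)\ge(\theta/H)^se^{-\lambda m_b}.$$

Choose maximizing matrices $U_b,V_b$ for each block and take their direct sums $U,V$. Then $U'BV$ is block triangular, so $\Delta_m(B)\ge\prod_b\Delta_{m_b}(B_b)$. Now use Lemma 2 and
$$\|\Phi_n\|_F^2\ge(N-m)\Delta_m(\Phi_n)^{2/(N-m)}.\qquad\blacksquare$$

It is consequently enough to find an event of probability at least $k^{-Ck}$, and a number $\theta$, such that conditionally on this event
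$$\mathbb Em\le C_1n\frac{\ln\lambda}{\lambda},\qquad \mathbb E\sum_{j=2-N}^nx_j^2\le k^C\theta.\tag{21}$$
The absolute constant $C_1$ obtained below does not depend on the choice of $\lambda$. Fix $\lambda$ as a sufficiently large absolute power of $k$, so that $4C_1(k+1)\ln\lambda/\lambda\le\frac12$.

By Markov's inequality, with conditional probability at least $\frac12$ both random variables in (21) are at most four times their bounds. Then $m\le N/2$, $e^{-\lambda m}\ge k^{-Cn}$, and one may take $H=k^C\theta$. Thus (20) and (3) give (8).

To estimate $m$, the following consequence of Weyl's inequalities is used. If $\Gamma=Z+Z_1+Z_2$, then
$$\#\{i:\sigma_i(\Gamma)<\theta\}\le\#\{i:\sigma_i(Z)<2\theta\}+\operatorname{rank}Z_1+\theta^{-2}\|Z_2\|_F^2.\tag{22}$$

### B. Classification of the Input

Represent each sample as an independent fair sign times $\psi(U)$, where $U$ is uniform on $(0,1)$ and $\psi$ is nonnegative and nonincreasing. Call the sample *large* if $U\le1/N$, and *small* otherwise.

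With probability at least $4^{-k-2}$, all samples with indices $1-N,\dots,(k+1)N$ are small. If $\psi(1/N)=0$, this already proves (8). Otherwise rescale so that $\psi(1/N)=1$.

Let $v$ be the variance of a small sample, and put $r_0=\lfloor N/(2\lambda^7)\rfloor$. By (18), $r_0\ge N/(4\lambda^7)$. The cases $r_0v\ge1$ and $r_0v<1$ are treated separately. In both, the independent signs make products belonging to distinct pairs of samples orthogonal.

### C. The Case $r_0v\ge1$

Take $r=r_0$, condition all samples to be small, and rescale them to unit variance. Then $\mathbb Ex^4\le1/v\le r$.

Fix a block. Its input vectors have $N-s+1$ samples in common. Among these choose $Q=\lambda^3$ disjoint runs of length $R=\lfloor(N-s)/Q\rfloor$. Note that $R\ge2s$ and $QR\ge N/2$.

For $1\le\delta<s$, let $c_\delta$ be the sum of the products $x_ix_{i-\delta}$ with both indices in the same run. The inner product $(\mathbf x_j,\mathbf x_{j-\delta})$ contains these and $N-Q(R-\delta)\le3Qs$ other products. Hence
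$$\mathbb Ec_\delta^2\le N,\qquad\mathbb E\{(\mathbf x_j,\mathbf x_{j-\delta})-c_\delta\}^2\le2N/\lambda^3.\tag{23}$$

Let $Z$ be the $s\times s$ circulant with zero diagonal and entry $c_\delta e^{-\delta/r}$ where $j-l\equiv\delta\pmod s$. Let $Z_1$ consist of the first $\lceil2r\ln\lambda\rceil$ rows of $\Gamma-Z$, and $Z_2$ of the remaining rows.

Each row of $Z_2$ has expected squared norm at most $CNr/\lambda^3$, for the following reasons.

- Below the diagonal, use (23) and $\sum_{\delta\ge1}e^{-2\delta/r}\le r$.
- Above the diagonal, only lags $\delta>2r\ln\lambda$ occur.
- On the diagonal, use (18) and $\mathbb E\|\mathbf x_j\|^4\le2N^2$.

With $\theta=\sqrt{Nr}/\lambda$, the last two terms of (22) thus have total expectation at most $Cs\ln\lambda/\lambda$.

The singular values of $Z$ are the moduli of
$$\zeta(\omega)=\sum_{\delta=1}^{s-1}c_\delta e^{-\delta/r}e^{\mathrm i\omega\delta}$$
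at the $s$ Fourier frequencies. For a fixed $\omega$, let $(a_\delta)$ be the real or the imaginary part of $(e^{-\delta/r+\mathrm i\omega\delta})$, whichever has the larger sum of squares. This sum lies between $cr$ and $r$. The corresponding part of $\zeta(\omega)$ is a sum of $Q$ independent copies of
$$S=\sum_{i=1}^Rx_ib_i,\qquad b_i=\sum_{1\le\delta<\min(i,s)}a_\delta x_{i-\delta}.$$
Here $\mathbb ES=0$, $\mathbb ES^2\ge cRr$, and $\mathbb Eb_i^4\le3r^2+r\,\mathbb Ex^4\le4r^2$. The terms $x_ib_i$ are martingale differences, so the Burkholder–Rosenthal inequality [10] gives
$$\mathbb ES^4\le C\Big\{\mathbb E\Big(\sum_ib_i^2\Big)^2+\sum_i\mathbb Ex^4\,\mathbb Eb_i^4\Big\}\le CR^2r^2.$$

By the Berry–Esseen theorem [9], the distribution function of the standardized sum of the $Q$ copies is within $CQ^{-1/2}$ of the normal one. The variance of the sum is at least $cNr$, so
$$\mathbb P\{|\zeta(\omega)|<2\theta\}\le C/\lambda.$$
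Summing (22) over the blocks proves the first part of (21). The second holds because the expected energy is at most $(k+2)N$.

### D. The Case $r_0v<1$

Now $Nv\le4\lambda^7$. Let $\Lambda$ be a sufficiently large absolute power of $k$, chosen after $\lambda$. Call two large samples *close* if the ratio of their magnitudes lies in $(\Lambda^{-1},\Lambda)$. Let $\beta$ be the probability that two independent large samples are close.

*1) Suppose that $\beta\le1/(100k^2)$.* Here (8) is proved directly, with $n=kN$.

Cover the indices $1-N,\dots,n$ by $J\le7k$ consecutive runs of length $\lfloor N/2\rfloor$. With probability at least $6^{-J}$, each run contains exactly one large sample. Given this, with probability at least $1/(2\,J!)$ no two large samples are close and their magnitudes decrease in time. Independently, with probability at least $\frac12$, the squares of the small samples among $x_1,\dots,x_n$ sum to at most $8k\lambda^7$.

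Each $\mathbf x_j$ contains the whole run preceding that of $x_j$. The large sample of this preceding run has magnitude at least $\Lambda$ times that of the next large sample, and hence at least $\Lambda$. Therefore
$$\|X'\mathbf e_1\|^2=\sum_{j=1}^n\frac{x_j^2}{\|\mathbf x_j\|^2}\le\frac{7k+8k\lambda^7}{\Lambda^2}\le\frac1{216}.$$
By (4) and (5), $\|\Phi_n\mathbf e_1\|^2\ge1-108\|X'\mathbf e_1\|^2\ge\frac12$. The event has probability at least $k^{-Ck}$, which proves (8).

*2) Suppose that $\beta>1/(100k^2)$.* By Fubini's theorem, there is $y\ge1$ such that a large sample has magnitude in $[y,\Lambda^2y]$ with probability at least $1/(100k^2)$. Call such large samples *marked*, and divide the input by $y$. The small samples remain bounded by one, with variance at most $v$.

Take $r=\lfloor N/k^{C_2}\rfloor$, with $C_2$ so large that
$$s\le N/\lambda,\qquad r(Nv^2+4\Lambda^4v)\le1/\lambda.\tag{24}$$
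By (18), $r\ge2$. Require each run $\{lN+1,\dots,lN+r\}$, $l=-1,\dots,k$, to contain exactly two marked samples, and all other samples with indices $1-N,\dots,(k+1)N$ to be small. The probability is at least
$$\Big\{\frac14\binom r2(100k^2N)^{-2}\Big\}^{k+2}\ge k^{-Ck}.$$
Condition also on the positions and magnitudes of the marked samples.

At most $3(k+1)$ blocks meet an interval $[lN+1,lN+2s]$. By (24), they contribute at most $Cn/\lambda$ to $m$.

In any other block, the entries of $\Gamma$ involve just one marked pair, and this pair lies in every input vector of the block. Let $\delta<r$ be its spacing. Its product contributes to $\Gamma$ a matrix $Z$ supported on the $\delta$th subdiagonal, with entries of modulus at least $1/e$. With $\theta=1/6$, at most $r$ singular values of $Z$ are below $2\theta$.

Put $Z_1=0$ and $Z_2=\Gamma-Z$. Every product in an off-diagonal entry of $Z_2$ has a small factor, and at most four of them have a marked factor. By orthogonality and (24), the off-diagonal part of a row has expected squared norm at most $1/\lambda$. The same bound holds for the diagonal entry by (18), because $\mathbb E\|\mathbf x_j\|^4\le k^C$ with $C$ independent of $C_0$.

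By (22), the block contributes at most $Cs/\lambda$ to $\mathbb Em$. The expected total energy is at most $k^C$. Thus (21) holds, and Theorem 3 is proved. $\blacksquare$
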